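# Tensor ranks of high-order correlation functions for the lognormal Darcy problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the tensor rank needed to approximate the $d$-point correlation of a non-Gaussian random field, to a fixed relative accuracy in $L^2$, grows with $d$. Our main example is the solution of the Darcy problem on a bounded domain in $\mathbb R^n$, with zero Dirichlet data, a bounded source and a lognormal coefficient. For Matérn covariances of any smoothness $\kappa$ and any variance, we prove that the canonical and Tensor Train ranks grow at most polynomially along even $d$. For a constant source we also prove a polynomial lower bound. It matches the upper bound when $\kappa\ge1$, and the exact order is $d^n$ when $\kappa>1$. For a constant source and $\kappa>2$, an explicit sampling algorithm attains this order for large $d$. Polynomial upper bounds for even $d$ also hold for lognormal fields and for polynomials of Gaussian fields. They fail for Karhunen-Loève expansions with algebraically decaying eigenvalues and independent uniform coefficients, whose ranks grow like a stretched exponential.

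**Keywords:** $d$-point correlations, lognormal Darcy problem, low-rank approximation, Tensor Train decomposition, Laplace method.

## 1 Introduction

The subject of this paper is the cost of representing the $d$-point correlation of a random field on a bounded domain $D\subset\mathbb R^n$ when $d$ is large. This is a function on $D^d$, and its storage on a grid is exponential in $d$. The Canonical Polyadic (CP) and Tensor Train (TT) formats [15] remove this growth only if the ranks grow slowly with $d$.

Kressner, Kumar, Nobile and Tobler [12] computed TT approximations for Gaussian fields up to $d=20$. They observed a mild growth of the ranks, which neither their own estimates nor the bounds for Sobolev classes in [17] predict. Their motivation was to reach fields that depend nonlinearly on a Gaussian field, such as solutions of partial differential equations (PDEs) with random coefficients.

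The model problem of this kind is the lognormal Darcy problem
$$-\operatorname{div}\big(e^{-g}\nabla u\big)=f\ \text{ in }D,\qquad u\in H_0^1(D),\tag{1}$$
where $g$ is a centered Gaussian field. In contrast to the case of a random source [18], the correlations of $u$ satisfy no closed equation. They have been approached by perturbation expansions, intended for small variance, combined with TT [5] or sparse [4] approximation. We know of no earlier rank bound for the correlations of $u$ that is polynomial in $d$.

We prove such a bound, with no smallness condition on the variance. Suppose that $g$ has constant variance and satisfies the two-sided variogram bound (A1) of Section 4, as all Matérn fields do, and that $f$ is bounded. For even $d$, a CP rank $Cd^{C}\epsilon^{-2}$ then gives relative $L^2$ accuracy $\epsilon$. If $g$ is stationary and $f\equiv1$, we also bound the middle TT rank from below. For Matérn smoothness $\kappa$, $f\equiv1$ and fixed $\epsilon\in(0,1)$, the results are as follows.

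| smoothness | order of the CP and TT ranks as $d\to\infty$ |
|---|---|
| $\kappa>1$ | exactly $d^n$ |
| $\kappa=1$ | exactly $d^n(\log d)^{n/2}$ |
| $\kappa<1$ | at least $d^{\,n/2+n/(2\kappa)}$, at most a power of $d$ |

Sobolev regularity does not explain these bounds. We show that a Karhunen-Loève (KL) expansion with eigenvalues $j^{-s}$ and independent uniform coefficients needs ranks at least $\exp(cd^{1/s})$ for large even $d$, however large $s$ is.

The explanation is probabilistic. The $d$-th moment of $u$ comes from realizations in which $g$ has one high and narrow peak. Seen from that peak, the randomness is a Gaussian noise of size $d^{-1/2}$. Only a bounded number of its directions can be strongly affected when realizations are weighted by $\|u\|^d$. Counting the positions of the peak and the values of these directions gives the rank.

Several ingredients are known. Sampling rank-one terms is Maurey's method [16], applied to tensor ranks in [7, 9]. Section 3 is a uniform version of the Laplace method with possibly degenerate maxima, cf. [3, 8]. Dominance of high peaks is familiar from the parabolic Anderson model [10] and from integrals of lognormal fields [13]. Changes of measure that plant a peak at a random point are used in rare event simulation [1], also for random media [14].

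Section 2 defines the ranks and treats KL expansions with independent coefficients. Section 3 contains the small noise estimate and applies it to polynomials of Gaussian fields. Section 4 proves the upper and lower bounds for (1) and for $e^g$. Section 5 gives the algorithm.

## 2 Correlation functions and their ranks

Let $D\subset\mathbb R^n$ be open and bounded, and let $v$ be a random element of $L^2(D)$ with finite moments of all orders. We write $\|\cdot\|$ for all $L^2$ norms in space and $\|\cdot\|_p$ for $L^p$ norms of random variables. As in [12], the $d$-point correlation is
$$\mu^d=\mathbb E\big[(v-\mathbb Ev)^{\otimes d}\big]\in L^2(D^d).$$
The $p$-th TT rank of a function on $D^d$ is the rank of its $(1,\dots,p)$-matricization, that is, of the integral operator $L^2(D^{d-p})\to L^2(D^p)$ with this kernel.

For $0<\epsilon<1$, consider all $\tilde\mu$ with $\|\mu^d-\tilde\mu\|\le\epsilon\|\mu^d\|$. Among them, let $r_{\rm mid}$, $r_{\rm TT}$ and $r_{\rm CP}$ be the least values of the $\lfloor d/2\rfloor$-th TT rank, the largest TT rank and the CP rank, respectively. Then
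$$r_{\rm mid}(d,\epsilon)\le r_{\rm TT}(d,\epsilon)\le r_{\rm CP}(d,\epsilon).$$
We bound $r_{\rm CP}$ from above and $r_{\rm mid}$ from below. For the latter, note that some orthogonal projector $\Pi$ of rank $r_{\rm mid}$, acting on the first $\lfloor d/2\rfloor$ variables, satisfies
$$\|\Pi\mu^d\|^2\ge(1-\epsilon^2)\|\mu^d\|^2.\tag{2}$$

Positive constants $c,C$ may change from line to line and depend on the data, but never on $d$. Those in the lower bounds for ranks may also depend on $\epsilon$.

### 2.1 Approximation by weighted realizations

For $v\not\equiv0$ we set
$$M=\mathbb E[v^{\otimes d}],\qquad Z=\mathbb E\|v\|^d,\qquad \mathrm dQ=Z^{-1}\|v\|^d\,\mathrm dP,\qquad \hat v=v/\|v\|.$$
If $v'$ is an independent copy of $v$, then $\|M\|^2=\mathbb E\langle v,v'\rangle^d$.

**Lemma 2.1** (Maurey). *For every $R\ge1$ there are realizations $v_1,\dots,v_R$ and weights $\alpha_i>0$ with $\|M-\sum_i\alpha_iv_i^{\otimes d}\|\le Z/\sqrt R$. In particular, if $\mu^d\neq0$,*
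$$r_{\rm CP}(d,\epsilon)\le 2\epsilon^{-2}\big(\mathbb E\|v-\mathbb Ev\|^d\big)^2/\|\mu^d\|^2.\tag{3}$$

*Proof.* Under $Q$, the tensor $Z\hat v^{\otimes d}$ has mean $M$ and norm $Z$. The average of $R$ independent copies therefore has mean square error at most $Z^2/R$. For (3), apply this to $v-\mathbb Ev$. □

The difficulty is to compare $Z$ with $\|M\|$. The next lemma reduces this to a covering problem.

**Lemma 2.2.** *Let $d$ be even or $v\ge0$. Let $\mathcal V$ be a set of $N$ unit vectors with $Q\big(\operatorname{dist}(\hat v,\mathcal V)\le\tau/\sqrt d\big)\ge\beta$, where $d\ge4\tau^2$. Then $\|M\|^2\ge e^{-4\tau^2}\beta^2Z^2/N$.*

*Proof.* Split the event into $N$ disjoint parts according to a nearest vector in $\mathcal V$. Two independent samples from $Q$ fall into the same part with probability at least $\beta^2/N$. In that case $\langle\hat v,\hat v'\rangle^d\ge(1-2\tau^2/d)^d\ge e^{-4\tau^2}$. In all other cases $\langle\hat v,\hat v'\rangle^d\ge0$. □

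### 2.2 Expansions with independent coefficients

We first show that polynomial growth cannot be taken for granted. Let
$$v=\sum_{j\ge1}\sqrt{\lambda_j}\,Y_j\Phi_j,\qquad \lambda_j\asymp j^{-s},\quad s>1,$$
with orthonormal $\Phi_j$. The $Y_j$ are independent copies of a symmetric variable $Y$ of unit variance such that $\|Y\|_p\asymp p^\gamma$ for $p\ge2$. Uniform variables have $\gamma=0$ and Gaussian variables have $\gamma=1/2$.

**Theorem 2.3.** *Let $0\le\gamma\le1/2$, let $d$ be even, and put $J_d=d^{(1-2\gamma)/s}$. Then $r_{\rm CP}(d,\epsilon)\le\epsilon^{-2}\exp(CJ_d\log d)$. If $\gamma<1/2$, then for each $\epsilon\in(0,1)$ and all large even $d$,*
$$r_{\rm mid}(d,\epsilon)\ge\exp(cJ_d).$$

*Proof.* Write $d=2k$. We begin with the lower bound. Let $\mathcal C$ be the coefficient tensor of $\mu^d$ in the products of the $\Phi_j$. Then $\pi(\mathbf i)=\mathcal C_{\mathbf i}^2/\|\mu^d\|^2$ is a probability distribution on $\mathbb N^d$, invariant under permutations of the positions.

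Put $S=\sum_i\lambda_iY_iY_i'$ and $S_j=S-\lambda_jY_jY_j'$. The probability that $j$ does not occur in $\mathbf i$ equals $\mathbb ES_j^d/\mathbb ES^d$. By symmetry and independence,
$$\mathbb ES^d\ge\tbinom d2\lambda_j^2\,\mathbb ES_j^{d-2}.$$
The triangle inequality and Jensen's inequality give $\|S_j\|_p\asymp p^{2\gamma}$, uniformly in $j$. Log-convexity of moments then yields
$$\mathbb ES_j^d/\mathbb ES_j^{d-2}\le\|S_j\|_{2d}^4/\|S_j\|_d^2\le Cd^{4\gamma}.$$
Hence $j$ is absent with probability at most $C(j/J_d)^{2s}$. Take $J=\lfloor cJ_d\rfloor$ with $c$ small. By Markov's inequality, $\mathbf i$ has fewer than $J/2$ distinct entries with probability at most $(1-\epsilon^2)/2$.

Let $O$ be the set of indices that occur an odd number of times in $(i_1,\dots,i_k)$. If $\mathcal C_{\mathbf i}\ne0$, the second half of $\mathbf i$ gives the same set. The middle matricization is thus block diagonal, with blocks labelled by $O$, and its $r$ largest singular values belong to at most $r$ blocks.

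Fix $\mathbf i$ with at least $J/2$ distinct entries. If positions are assigned to the first half by independent fair coins, each value of $O$ has probability at most $2^{-J/2}$. Conditioning on exactly $k$ positions multiplies this by at most $d+1$. Permutation invariance and (2) give
$$1-\epsilon^2\le\tfrac12(1-\epsilon^2)+r_{\rm mid}\,(d+1)2^{-J/2},$$
which proves the lower bound.

For the upper bound take $J=\lceil C_1J_d\rceil$ with $C_1$ large. Write $\|v\|^2=\alpha+\beta$ with $\alpha=\sum_{j\le J}\lambda_jY_j^2$. Minkowski's inequality, conditionally on $\beta$, gives
$$Z\le\mathbb E(\|\alpha\|_k+\beta)^k\le\mathbb E\alpha^k\;\mathbb Ee^{t\beta},\qquad t=k/\|\alpha\|_k\le CJ_d^s.$$
Since $Y$ is sub-Gaussian and $t\lambda_j$ is small for $j>J$, we have $\mathbb Ee^{t\beta}\le\exp(Ct\sum_{j>J}\lambda_j)\le e^{CJ}$. The middle matricization of $\mathcal C$ restricted to $\{1,\dots,J\}^d$ has trace $\mathbb E\alpha^k$ and rank at most $(k+1)^J$. Therefore $(\mathbb E\alpha^k)^2\le(k+1)^J\|\mu^d\|^2$, and (3) applies. □

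For instance, the ranks in the one-dimensional example of [12, Section 5.2] with $\lambda_j=j^{-3}$ grow faster than any power of $d$ once the Gaussian coefficients of the source are replaced by uniform ones.

## 3 Smooth functions of a small Gaussian noise

We recall some facts from [2]. Let $\zeta$ be a centered Gaussian element of a separable Banach space $X$, with $\mathbb E\|\zeta\|_X^2\le s^2$. Fernique's inequality states that $\mathbb E\exp(c_0\|\zeta\|_X^2/s^2)\le2$ with a universal $c_0>0$. The Cameron-Martin space of $\zeta$, with norm $|\cdot|$, is compactly embedded in $X$, and $\|h\|_X\le s|h|$. If $h$ represents the restriction of $\ell\in X^*$ to this space, then
$$\mathbb E\,\Psi(\zeta)=\mathbb E\big[\Psi(\zeta+h)\,e^{-\ell(\zeta)-|h|^2/2}\big]\qquad\text{for measurable }\Psi\ge0.\tag{4}$$

We will work with $\xi=\zeta/\sqrt d$. Given $C_0,b>0$, Fernique's inequality provides $A=A(s,C_0,b)\ge1$ such that
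$$\mathbb E\big[e^{C_0d\|\xi\|_X};\ \|\xi\|_X>A\big]\le2b^d.\tag{5}$$
Indeed, for large $A$ the exponent is at most $c_0s^{-2}(\|\zeta\|_X^2-dA^2/2)$ on this event.

We call a continuous map $F$ from $X$ to a Hilbert space *$L$-regular* on a ball if, for all $\xi$ and $\xi+\eta$ in the ball,
$$\|F(\xi)\|\le L,\qquad \|F(\xi+\eta)-F(\xi)\|\le L\|\eta\|_X,$$
$$\big|\,\|F(\xi+\eta)\|^2-\|F(\xi)\|^2-2\ell_\xi(\eta)\big|\le L\|\eta\|_X^2,$$
where $\ell_\xi\in X^*$ has norm at most $L$.

We say that $\zeta$ is *$(K,\theta)$-reducible* if $\zeta=\sum_jY_j\psi_j+\zeta'$, where the sum has at most $K$ terms, $\psi_j\in X$, $Y$ is a standard Gaussian vector, and $\zeta'$ is an independent centered Gaussian element with $\mathbb E\|\zeta'\|_X^2\le\theta^2$.

**Lemma 3.1.** *For $L\ge1$ and $0<b\le1$ there is $\theta>0$ with the following property. Let $F$ be $L$-regular on the ball $\|\xi\|_X\le A+3$, and let $\zeta$ be $(K,\theta)$-reducible with $\mathbb E\|\zeta\|_X^2\le L^2$. For $d\ge d_0$ there is a set $\mathcal V$ of at most $Cd^{K/2}$ unit vectors such that, with $\xi=\zeta/\sqrt d$,*
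$$\mathbb E\big[\|F(\xi)\|^d;\ \|\xi\|_X\le A\big]\le C\,\mathbb E\big[\|F(\xi)\|^d;\ \mathcal E\big]+Cb^d.$$
*Here $\mathcal E$ is the event that $\|\xi\|_X\le A+3$ and $\operatorname{dist}(F(\xi)/\|F(\xi)\|,\mathcal V)\le C/\sqrt d$. The constants $C,d_0$ depend only on $L,b,K$.*

*Proof.* Partition the range of $Y$ into unit cubes $q$ with centers $y_q$. For $Y\in q$ write
$$\xi=\xi_q+\frac{\chi+\zeta'}{\sqrt d},\qquad \xi_q=\frac1{\sqrt d}\sum_jy_{q,j}\psi_j,\qquad \chi=\sum_j(Y_j-y_{q,j})\psi_j.$$
Since $\sum_jy_j\psi_j=\mathbb E[(y\cdot Y)\zeta]$, we have $\|\chi\|_X\le k_0:=L\sqrt K$. Put $t=b/(4L)$ and assume $k_0+1\le t\sqrt d$.

We first discard some contributions. If $\theta$ is small and $R$ is large, both in terms of $L$ and $b$, the events $\|\zeta'\|_X>t\sqrt d$ and $|Y|>R\sqrt d$ have probability at most $C(b/L)^d$. They contribute at most $Cb^d$.

Outside these events, $\|\xi-\xi_q\|_X\le2t$. Cubes with $\|\xi_q\|_X>A+1$ then contribute nothing. The other cubes with $\|F(\xi_q)\|<b/2$ contribute at most $b^d$ in total, because $\|F(\xi)\|\le b$ there. At most $Cd^{K/2}$ cubes remain.

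Fix a remaining cube. In the Cameron-Martin space of $\zeta'$, maximize
$$J(h)=\|F(\xi_q+h)\|\,e^{-|h|^2/2}\qquad\text{over }|h|\le1/\theta.$$
A maximizer $h$ exists by weak compactness and the compact embedding, and $\|h\|_X\le1$. From $J(h)\ge J(0)\ge b/2$ we get $|h|^2\le2\log(2L/b)$. Thus $h$ is an interior point when $\theta$ is small.

Put $\xi_*=\xi_q+h$, $F_*=F(\xi_*)$ and $\ell=\ell_{\xi_*}/\|F_*\|^2$. Then $\|F_*\|\ge b/2$. With $L'=2L/b^2$,
$$\left|\frac{\|F(\xi_*+\eta)\|^2}{\|F_*\|^2}-1-2\ell(\eta)\right|\le2L'\|\eta\|_X^2\qquad\text{if }\|\xi_*+\eta\|_X\le A+3.\tag{6}$$
The first-order condition for $J$ says that $h$ represents $\ell$.

Now condition on $Y\in q$ and apply (4) to $\zeta'$ with the shift $\sqrt d\,h$. This replaces $\xi$ by $\xi_*+\eta$, where $\eta=(\chi+\zeta')/\sqrt d$, and introduces the factor $e^{-\sqrt d\,\ell(\zeta')-d|h|^2/2}$. Set $W=J(h)^de^{\sqrt d\,\ell(\chi)}$. By (6) and $1+x\le e^x$, the terms linear in $\zeta'$ cancel, and
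$$\mathbb E\big[\|F(\xi)\|^d;\ \|\xi\|_X\le A\ \big|\ Y\big]\le W\,\mathbb E\big[e^{L'\|\chi+\zeta'\|_X^2}\,\big|\,Y\big]\le CW,$$
provided that $2L'\theta^2\le c_0$.

For a reverse bound, keep only the event $\|\zeta'\|_X\le1$ after the shift. It has probability at least $1/2$ for small $\theta$, and on it $\|\eta\|_X\le(k_0+1)/\sqrt d$. Using (6) and $1+x\ge e^{x-x^2}$ for $|x|\le1/2$, we obtain for large $d$
$$\mathbb E\big[\|F(\xi)\|^d;\ \|\xi-\xi_*\|_X\le(k_0+1)/\sqrt d\ \big|\ Y\big]\ge cW.$$
The event in this expectation is contained in $\mathcal E$ if $\mathcal V$ consists of the vectors $F_*/\|F_*\|$, one for each remaining cube. Comparing the two bounds, integrating over $Y\in q$ and summing over the cubes proves the lemma. □

A first consequence covers squares and products of continuous Gaussian fields, and every Taylor polynomial of the solution of (1) with respect to $g$.

**Theorem 3.2.** *Let $g$ be a centered Gaussian element of a separable Banach space $X$, and let $v=\mathcal P(g)$ for a continuous polynomial $\mathcal P:X\to L^2(D)$. There are $C,K$ such that $r_{\rm CP}(d,\epsilon)\le Cd^{K/2}\epsilon^{-2}$ for all even $d$ and all $\epsilon\in(0,1)$.*

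*Proof.* We may assume that $\mathbb Ev=0$, that $v\not\equiv0$, and that the Cameron-Martin space is dense in $X$. Let $\mathcal P_m$ be the leading homogeneous part of $\mathcal P$, of degree $m$. Put $F(\xi)=d^{-m/2}\mathcal P(\sqrt d\,\xi)$, so that $v=d^{m/2}F(g/\sqrt d)$. On each ball $F$ is $L$-regular uniformly in $d$, and $\|F(\xi)\|\le C(1+\|\xi\|_X)^m$.

Choose a Cameron-Martin vector $h$ with $\mathcal P_m(h)\ne0$. For large $d$ we have $\|F\|\ge c$ on a ball of fixed radius $t$ around $h$. The standard inequality
$$P(\|g-\sqrt d\,h\|_X\le t\sqrt d)\ge e^{-d|h|^2/2}P(\|g\|_X\le t\sqrt d)$$
gives $\mathbb E\|F(g/\sqrt d)\|^d\ge\frac12(4b)^d$ for some $b\in(0,1]$.

Choose $A$ by (5). The orthogonal series of $g$ converges in mean square in $X$, so $g$ is $(K,\theta)$-reducible for some $K$. Lemma 3.1 now verifies the hypothesis of Lemma 2.2 with $N\le Cd^{K/2}$ and fixed $\tau,\beta$. The claim follows from (3), which also covers the finitely many small $d$. □

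## 4 Application to lognormal fields and the Darcy problem

In this section $v$ is either the field $e^g$ on $D$, or the solution $u$ of (1) with $0\neq f\in L^\infty(D)$. In both cases $\|v\|\le Ce^{\max_{\overline D}g}$, so all moments are finite, cf. [6]. The main results are Theorems 4.5 and 4.8.

Let $g$ be a centered Gaussian field on $\mathbb R^n$ with constant variance $\sigma^2>0$, and put $\rho(x,x')=\|g(x)-g(x')\|_2$. We assume throughout:

**(A1)** On every bounded set, $\rho(x,x')\asymp\varphi(|x-x'|)$, where for some $H\in(0,1]$
$$(t/s)^H\le\varphi(t)/\varphi(s)\le t/s\qquad\text{for }0<s\le t.$$

We take a version of $g$ that is locally Hölder continuous of every order below $H$. Sharp upper bounds will require the increments to be asymptotically linear:

**(A2)** As $t\to0$, uniformly for $x,y$ in bounded sets,
$$\Big\|g(x+ty)-g(x)-\sum_{i=1}^ny_i\big(g(x+te_i)-g(x)\big)\Big\|_2=o(\varphi(t)).$$

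**Matérn family.** Condition (A1) holds with $\varphi(t)=t^{\min(\kappa,1)}$ for $\kappa\ne1$, and with $\varphi(t)=t\sqrt{\log(e+1/t)}$ for $\kappa=1$. If $\kappa\ge1$, then $\rho(x,x+tz)^2/\varphi(t)^2\to c|z|^2$ locally uniformly. The combination in (A2) annihilates affine functions, so this limit contributes nothing to its variance, and (A2) holds. The Gaussian covariance satisfies both conditions with $\varphi(t)=t$.

### 4.1 Rescaling around a peak

Define the width $\delta=\delta_d$ of the peak by $\varphi(\delta)=d^{-1/2}$. From now on $d$ is large. By (A1),
$$cd^{-1/(2H)}\le\delta\le Cd^{-1/2},$$
and $w(s)=\varphi(\delta s)/\varphi(\delta)$ lies between $s$ and $s^H$.

Let $D^*$ be an open ball containing $D+t$ for all $|t|\le1+2\operatorname{diam}D$. For a base point $x_0\in\overline{D^*}$, put $D_0=(D-x_0)/\delta$ and
$$V(y)=\tfrac d2\,\rho(x_0+\delta y,x_0)^2,\qquad \xi(y)=g(x_0+\delta y)-g(x_0)+V(y).$$
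All estimates below are uniform in $x_0$. Write $\langle y\rangle=(1+|y|^2)^{1/2}$. Condition (A1) and the triangle inequality for $\rho$ give, for $y\in\overline{D_0}$ and $|y-y'|\le1$,
$$V(y)\asymp w(|y|)^2,\qquad |V(y)-V(y')|\le C\langle y\rangle|y-y'|^H.\tag{7}$$
Let $X$ be the separable Banach space obtained by completing the smooth functions under
$$\|\eta\|_X=\sup_{y\in\overline{D_0}}\big(1+w(|y|)\big)^{-3/2}\|\eta\|_{C^{H/2}(\overline{B(y,1)})}.$$
The weight grows faster than the fluctuations of $\xi$, but more slowly than $V$.

For $v=e^g$, set $F(\xi)=e^{\xi-V}\in L^2(D_0)$ and $\nu=0$. For $v=u$, set $\nu=2$ and let $F(\xi)=U\in H_0^1(D_0)$ solve
$$-\operatorname{div}(e^{V-\xi}\nabla U)=f(x_0+\delta\,\cdot).$$
In both cases $v(x_0+\delta y)=\delta^\nu e^{g(x_0)}F(\xi)(y)$.

Let $P_{x_0}$ be the probability measure with density $e^{dg(x_0)-d^2\sigma^2/2}$. For every event $\mathcal E$,
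$$\mathbb E\big[\|v\|^d;\mathcal E\big]=\Lambda^d\,\mathbb E_{x_0}\big[\|F(\xi)\|^d;\mathcal E\big],\qquad\Lambda=e^{d\sigma^2/2}\delta^{\nu+n/2}.\tag{8}$$

**Lemma 4.1.** *Under $P_{x_0}$, the field $\zeta=\sqrt d\,\xi$ is a centered Gaussian element of $X$ with $\mathbb E_{x_0}\|\zeta\|_X^2\le C$. For every $\theta>0$ there is $K$ such that $\zeta$ is $(K,\theta)$-reducible for all large $d$. Under (A2) one can take $K=n$.*

*Proof.* Under $P_{x_0}$, the field $g$ keeps its covariance and has mean $d\sigma^2-\frac d2\rho(\cdot,x_0)^2$. Hence $\zeta$ is centered, $\zeta(0)=0$, and $\|\zeta(y)-\zeta(y')\|_2\le Cw(|y-y'|)$.

We use Kolmogorov's continuity estimate in the following form. Suppose that a centered Gaussian field on a ball of radius 2 has standard deviations at most $s$, and that its increments have standard deviations at most $s|y-y'|^{3H/4}$. Then its $C^{H/2}$ norm has $L^p$ norm at most $C_ps$.

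Let $S$ be a maximal 1-separated subset of $\overline{D_0}$, and fix $p>2n/H$. Then
$$\mathbb E_{x_0}\|\zeta\|_X^p\le C\sum_{z\in S}\big(1+w(|z|)\big)^{-3p/2}\,\mathbb E_{x_0}\|\zeta\|^p_{C^{H/2}(B(z,2))}.\tag{9}$$
On $B(z,2)$ we can take $s=C(1+w(|z|))$. The terms in (9) are thus at most $C\langle z\rangle^{-pH/2}$, and the sum is bounded.

Let $Y$ be an orthonormal basis of the span of finitely many point values of $\zeta$, and put $\zeta'=\zeta-\mathbb E_{x_0}[\zeta\mid Y]$. Conditioning reduces variances, so the same bounds hold for $\zeta'$. The terms with $|z|>R$ in (9) therefore have a small sum when $R$ is large.

If $\|\zeta'(y)\|_2\le\tau\le1$ for $|y|\le R+2$, we can take $s=C\tau^{1/4}$ in the remaining terms, because $\min(2\tau,Ct^H)\le C\tau^{1/4}t^{3H/4}$. We obtain any prescribed $\tau$ by using the points of a fine net of $B(0,R+2)$, whose size does not depend on $d$. Under (A2), the points $e_1,\dots,e_n$ suffice for large $d$. □

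### 4.2 Estimates for the rescaled problem

As $d$ grows, the domain $D_0$ and the contrast of the coefficient both become unbounded. The growth of $V$ nevertheless gives uniform estimates.

For $p\ge0$ we have $\operatorname{div}(y\langle y\rangle^p)\ge\langle y\rangle^p$. Integration by parts gives the Hardy inequality
$$\int\langle y\rangle^pz^2\le4\int\langle y\rangle^{p+2}|\nabla z|^2,\qquad z\in H_0^1(D_0).\tag{10}$$
Write $\|z\|_a^2=\int a|\nabla z|^2$. Taking $p=n+1$, we find that
$$a\ge\beta\langle y\rangle^{n+3}\quad\text{implies}\quad\|z\|_{L^1}+\|z\|\le C\beta^{-1/2}\|z\|_a.\tag{11}$$
If moreover $-\operatorname{div}(a\nabla z)=\phi$ with $|\phi|\le1$, testing with $z$ gives $\|z\|_a\le C\beta^{-1/2}$ and $\|z\|\le C/\beta$.

**Lemma 4.2.** *Let $a=e^{V-\xi}$ with $\|\xi\|_X\le A$. Let $z\in H_0^1(D_0)$ solve $-\operatorname{div}(a\nabla z)=\phi$ with $|\phi|\le1$. For every $p\geq 0$,*
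$$|z(y)|\le C_{A,p}\langle y\rangle^{-p},\qquad\int\langle y\rangle^pa|\nabla z|^2\le C_{A,p}.$$

*Proof.* Constants may depend on $A$. By (7), $a\ge c_p\langle y\rangle^p$ for every $p$. Thus $\|z\|_a\le C$, and (10) gives $\int\langle y\rangle^pz^2\le C_p$.

For $y\in D_0$ and $s=\langle y\rangle^{-3/H}$, the oscillation of $\log a$ on $B(y,s)$ is bounded by a constant. Extend $z$ by zero. The De Giorgi-Moser local bound, which needs no regularity of the boundary [11, Theorems 8.17 and 8.25], gives
$$\sup_{B(y,s/3)}|z|\le C\big(s^{-n/2}\|z\|_{L^2(B(y,s))}+s^2/a(y)\big).$$
The right side decays faster than any power of $\langle y\rangle$, which proves the first claim.

In particular, $|z|<t:=C_pR^{-p}$ for $|y|\ge R\geq1$. Testing the equation with the truncation of $z$ at the levels $\pm t$ yields
$$\int_{|y|\ge R}a|\nabla z|^2\le\int_{|z|<t}a|\nabla z|^2\le\int\min(|z|,t)\le t^{1/2}\int|z|^{1/2}\le C_pR^{-p/2}.$$
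Since $p$ is arbitrary, summation over dyadic $R$ proves the second claim. □

**Lemma 4.3.** *The map $F$ has the following properties.*

*(i) On each ball $\|\xi\|_X\le A$ it is $L$-regular, with $L$ independent of $d$ and $x_0$. On this ball,*
$$|F(\xi)(y)|\le C_{A,p}\langle y\rangle^{-p},\qquad\|F(\xi+\eta)-F(\xi)\|\le C_A\sup_{D_0}\langle y\rangle^{-2}|\eta|.$$

*(ii) If $\|\xi\|_X\ge1$ and $\xi-V\le\|\xi\|_X$ on $D_0$, then $\|F(\xi)\|\le e^{C_0\|\xi\|_X}$.*

*(iii) There are $x_*\in D$ and $b\in(0,1]$ such that, for $x_0=x_*$ and large $d$, we have $\|F(\xi)\|\ge4b$ whenever $\|\xi\|_X\le1$.*

*Proof.* (i) Put $[\eta]=\sup_{D_0}\langle y\rangle^{-2}|\eta|\le C\|\eta\|_X$. For $v=e^g$, the claims follow by differentiating $e^{\xi+t\eta-V}$ in $t$, since this function decays faster than any power.

For $v=u$, the pointwise bound is Lemma 4.2. Let $U_t=F(\xi+t\eta)$ and $a=e^{V-\xi-t\eta}$ for $0\le t\le1$. Differentiating the weak formulation gives, for $z\in H_0^1(D_0)$,
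$$\int a\nabla\dot U_t\cdot\nabla z=\int a\eta\nabla U_t\cdot\nabla z,$$
$$\int a\nabla\ddot U_t\cdot\nabla z=2\int a\eta\nabla\dot U_t\cdot\nabla z-\int a\eta^2\nabla U_t\cdot\nabla z.$$
The first identity, Lemma 4.2 and (11) give $\|\dot U_t\|\le C\|\dot U_t\|_a\le C[\eta]$.

In the second identity, take $z$ with $-\operatorname{div}(a\nabla z)=U_0$. Since $U_0$ is bounded, Lemma 4.2 applies to $z$ as well, and $|\langle\ddot U_t,U_0\rangle|\le C[\eta]^2$. With $\ell_\xi(\eta)=\langle\dot U_0,U_0\rangle$, we conclude that
$$\|U_1\|^2-\|U_0\|^2-2\ell_\xi(\eta)=\|U_1-U_0\|^2+2\langle U_1-U_0-\dot U_0,U_0\rangle=O([\eta]^2).$$

(ii) Put $A=\|\xi\|_X$. Where $w(|y|)\ge CA^2$, with $C$ large, (7) gives $\xi-V\le-cw(|y|)^2$. Elsewhere $\log\langle y\rangle\le CA$ and $\xi-V\le A$. In both regions,
$$\xi-V\le CA-(n+3)\log\langle y\rangle.$$
This proves the claim for $e^g$. For $u$, apply (11) and the estimate following it with $\beta=e^{-CA}$.

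(iii) For $e^g$, any point of $D$ will do. For $u$, let $x_*$ be a Lebesgue point of $f$ with $f(x_*)\ne0$. For large $d$ we have $B(0,2)\subset D_0$, and $a=e^{V-\xi}\asymp1$ on this ball. Testing with a fixed nonnegative bump function supported in $B(0,1)$ gives $\|\nabla U\|_{L^2(B(0,1))}\ge c$. Caccioppoli's inequality gives $\|\nabla U\|^2_{L^2(B(0,1))}\le C(\|U\|^2+\|U\|)$. Hence $\|U\|\ge c$. □

### 4.3 Upper bound

Let $\mathcal N$ be a maximal $\delta$-separated subset of $\overline D$. It has at most $C\delta^{-n}$ points, a number polynomial in $d$.

**Lemma 4.4.** *There is $A\geq 1$ such that the following holds for large $d$. We have $Z\ge\frac12(4b\Lambda)^d$. With $Q$-probability at least $1-2^{-d}$, some $x_0\in\mathcal N$ satisfies $\|\xi\|_X\le A$ and $\|F(\xi)\|\ge b$. For this $x_0$ and every $p\geq0$,*
$$|v(x)|\le C_p\,\delta^{-n/2}\|v\|\,\big\langle(x-x_0)/\delta\big\rangle^{-p}.\tag{12}$$

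*Proof.* By Lemma 4.1, $P_{x_*}(\|\xi\|_X\le1)\ge1/2$. The bound for $Z$ follows from (8) and Lemma 4.3(iii).

For each realization, some $x_0\in\mathcal N$ lies within distance $\delta$ of a maximizer of $g$ on $\overline D$. For such $x_0$ we have $\xi-V\le\|\xi\|_X$ on $D_0$. Choose $A$ as in (5), with $C_0$ from Lemma 4.3(ii).

For a fixed $x_0$, the realizations of this kind with $\|\xi\|_X>A$ contribute at most $2(b\Lambda)^d$ to $Z$, by (8). Those with $\|F(\xi)\|<b$ contribute at most $(b\Lambda)^d$. The exceptional set therefore has $Q$-probability at most $6\cdot4^{-d}\,\sharp\mathcal N\le2^{-d}$. Finally, (12) follows from Lemma 4.3(i). □

**Theorem 4.5.** *Assume (A1). Let $v=e^g$, or let $v$ solve (1) with $0\ne f\in L^\infty(D)$. There are $C,K$ such that, for all even $d$ and all $\epsilon\in(0,1)$,*
$$r_{\rm CP}(d,\epsilon)\le C\,\delta_d^{-n}\,d^{K/2}\,\epsilon^{-2}.$$
*Under (A2) this holds with $K=n$. If $v=e^g$ or $f\ge0$, it also holds for odd $d$. For all large $d$ covered by these statements,*
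$$Z^2\le C\delta_d^{-n}d^{K/2}\|M\|^2,\qquad\|\mu^d-M\|\le e^{-cd}\|M\|.\tag{13}$$

*Proof.* We fix the constants in order. Take $b$ and $A$ from Lemmas 4.3 and 4.4. Take $L\geq1$ such that $F$ is $L$-regular on the ball of radius $A+3$ and $\mathbb E_{x_0}\|\zeta\|_X^2\le L^2$. Then take $\theta$ from Lemma 3.1 and $K$ from Lemma 4.1.

Apply Lemma 3.1 under each $P_{x_0}$, $x_0\in\mathcal N$, and call the resulting events $\mathcal E_{x_0}$. By Lemma 4.4 and (8),
$$\frac Z2\le C\sum_{x_0\in\mathcal N}\mathbb E\big[\|v\|^d;\mathcal E_{x_0}\big]+C\,\sharp\mathcal N\,(b\Lambda)^d.$$
The last term is $o(Z)$, so $\sum_{x_0}Q(\mathcal E_{x_0})\ge c$.

On $\mathcal E_{x_0}$ we have $\|\xi\|_X\le A+3$, so $\xi-V<0$ outside a ball of fixed radius. Every maximizer of $g$ on $\overline D$ then lies within $C\delta$ of $x_0$. A realization thus belongs to a bounded number of the events $\mathcal E_{x_0}$, and their union has $Q$-probability at least $c$.

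On this union, after undoing the rescaling, $\hat v$ lies within $C/\sqrt d$ of one of at most $C\delta^{-n}d^{K/2}$ unit vectors. Lemma 2.2 gives the first inequality in (13).

It remains to center the field. By Lemma 4.4, $Z^{1/d}\ge e^{cd}$ for large $d$. Expanding the tensor power and using Minkowski's inequality gives
$$\|\mu^d-M\|\le\mathbb E(\|v\|+\|\mathbb Ev\|)^d-Z\le(Z^{1/d}+\|\mathbb Ev\|)^d-Z\le e^{-cd}Z.$$
This proves the second inequality in (13), and also $\mathbb E\|v-\mathbb Ev\|^d\le2Z$. Now (3) gives the rank bound. The finitely many small $d$ are absorbed into $C$. □

### 4.4 Lower bound

We now assume that $g$ is stationary and, in the case of (1), that $f\equiv1$. For a bounded open set $E$, let $v_E$ denote $e^g\mathbf 1_E$, or the solution of (1) on $E$ extended by zero. We write $O(d^{-\infty})$ for quantities that are $O(d^{-p})$ for every $p$.

**Lemma 4.6.** *If $E\subset E'$, then $0\le v_E\le v_{E'}$. For arbitrary $E,E'$, if $v_E\le\tau$ outside a compact subset of $E'$, then $v_E\le v_{E'}+\tau$.*

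*Proof.* This is clear for $e^g$. For (1), nonnegativity is the weak maximum principle. In both statements, with $\tau=0$ in the first, $z=(v_E-v_{E'}-\tau)_+$ belongs to $H_0^1(E)\cap H_0^1(E')$. Testing both equations with $z$ gives $\nabla z=0$, hence $z=0$. □

Let $\pi$ be the probability measure on $D^d$ with density $M^2/\|M\|^2$. For $x\in D^d$ put
$$\bar x=\frac1d\sum_ix_i,\qquad s^2=\frac1d\sum_i|x_i-\bar x|^2.$$
Fix a ball $B$ of radius $r_0$ whose concentric dilate $4B$ has its closure in $D$. The next lemma says that the points form a small cluster whose center is spread out.

**Lemma 4.7.** *There is $C$ such that $\pi(s^2>C\delta^2)\to0$ as $d\to\infty$. For large $d$, every ball $q$ of radius $h\le r_0$ satisfies $\pi(\bar x\in q)\le Ch^n$.*

*Proof.* Take a realization satisfying (12), and draw $x_1,\dots,x_d$ independently with density $v^2/\|v\|^2$. All moments of $|x_i-x_0|/\delta$ are bounded, and $s^2\le d^{-1}\sum_i|x_i-x_0|^2$. By the Marcinkiewicz-Zygmund inequality, $s^2>C\delta^2$ has probability $O(d^{-\infty})$ for a suitable fixed $C$. Averaging over the realizations and using Lemma 4.4, we get
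$$\|M\mathbf 1_{s^2>C\delta^2}\|=O(d^{-\infty})Z.$$
The first claim follows from (13).

Let $v^*,M^*,Z^*$ be the quantities for the domain $D^*$, and apply Lemma 4.4 to that domain. Outside the exceptional set, $v^*=O(d^{-\infty})\|v^*\|$ at distance at least $r_0$ from some $x_0\in\overline{D^*}$. Lemma 4.6 then gives
$$v^*\le v_{D+t}+O(d^{-\infty})\|v^*\|\qquad\text{whenever }x_0\in3B+t.\tag{14}$$
In this case $\|v^*\|^d\le2\|v_{D+t}\|^d$. Covering $\overline{D^*}$ by finitely many translates of $3B$ and using stationarity, we obtain $Z^*\le CZ$.

Next we compare $(v^*)^{\otimes d}$ and $v^{\otimes d}$ on $\{\bar x\in2B\}$, recalling that $0\le v\le v^*$. If $x_0\in3B$, then (14) with $t=0$ shows that their difference has norm $O(d^{-\infty})\|v^*\|^d$. If $x_0\notin3B$, then $\bar x\in2B$ forces $|x_i-x_0|\ge r_0$ for some $i$, and the same bound follows from the decay of $v^*$. Consequently, by (13),
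$$\|M^*\mathbf 1_{\bar x\in2B}\|\le\|M\|+O(d^{-\infty})Z^*\le2\|M\|.$$

We may assume that $q$ meets the convex hull of $D$. There are at least $ch^{-n}$ disjoint translates $q+t\subset2B$ with $|t|\le2\operatorname{diam}D$. For these, stationarity and Lemma 4.6 give
$$0\le M(x_1,\dots,x_d)\le M^*(x_1+t,\dots,x_d+t).$$
Summing over the translates yields $ch^{-n}\|M\mathbf 1_{\bar x\in q}\|^2\le4\|M\|^2$. □

**Theorem 4.8.** *Let $g$ be stationary and satisfy (A1). Let $v=e^g$, or let $v$ solve (1) with $f\equiv1$. For each $\epsilon\in(0,1)$ and all large $d$,*
$$r_{\rm mid}(d,\epsilon)\ge c\,\delta_d^{-n}d^{n/2}.$$
*If (A2) also holds, then $r_{\rm mid}$, $r_{\rm TT}$ and $r_{\rm CP}$ are all of exact order $\delta_d^{-n}d^{n/2}$ for fixed $\epsilon$.*

*Proof.* Put $p=\lfloor d/2\rfloor$. Let $x'$ and $x''$ be the means of the first $p$ and of the last $d-p$ points. The measure $\pi$ is invariant under permutations. Given the unordered points, the first $p$ are therefore a sample without replacement, and $|x'-x''|^2$ has conditional mean at most $4s^2/p$.

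Let $h=T\delta/\sqrt d$ and $S=\{|x'-x''|\le h\}$. By Lemma 4.7 and Chebyshev's inequality, we can fix $T$ so that $\pi(S^c)\le(1-\epsilon^2)/4$ for large $d$.

Partition $\mathbb R^n$ into cubes of side $h$. Group the rows of the middle matricization of $M\mathbf 1_S$ by the cube containing $x'$, and the columns by the cube containing $x''$. Each block row and block column has at most $3^n$ nonzero blocks. On each block, $\bar x$ lies in a ball of radius $Ch$, so Lemma 4.7 bounds its Hilbert-Schmidt norm by $Ch^{n/2}\|M\|$. The whole matricization thus has operator norm at most $Ch^{n/2}\|M\|$.

By (2),
$$\sqrt{1-\epsilon^2}\,\|\mu^d\|\le\|\mu^d-M\|+\tfrac12\sqrt{1-\epsilon^2}\,\|M\|+C\sqrt{r_{\rm mid}}\;h^{n/2}\|M\|.$$
Together with (13), this gives $r_{\rm mid}\ge ch^{-n}$. The last statement follows from Theorem 4.5. □

For the Matérn family, $\delta_d$ has order $d^{-1/2}$ if $\kappa>1$, $(d\log d)^{-1/2}$ if $\kappa=1$, and $d^{-1/(2\kappa)}$ if $\kappa<1$. This gives the table in the introduction.

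## 5 Construction of a CP approximation of optimal order

Theorem 4.5 samples from $Q$, which is not directly available. Sampling from $P$ is no substitute. By (8) and Lemmas 4.3 and 4.4, $\log Z=\sigma^2d^2/2+O(d\log d)$. Hence the plain Monte Carlo estimate of $M$ with $R$ samples has relative mean square error at least $e^{\sigma^2d^2-Cd\log d}/R$ for large $d$.

For smooth stationary fields, it suffices to plant a peak at a uniformly distributed point. We assume exact sampling, integration and solution of (1).

---

**Algorithm 1** CP approximation of $\mu^d$ with $R$ terms

1. For $i=1,\dots,R$, draw independently a uniform point $x_i\in D^*$ and a sample $\tilde g_i$ of $g$.
2. Set $g_i=\tilde g_i+d\operatorname{Cov}(\cdot,x_i)$, and solve (1) with $g=g_i$ to obtain $u_i$.
3. Set $\alpha_i=e^{d^2\sigma^2/2}\,|D^*|\big/\int_{D^*}e^{dg_i}$.
4. Return $\hat\mu=R^{-1}\sum_i\alpha_iu_i^{\otimes d}$.

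---

**Theorem 5.1.** *Let $f\equiv1$. Let $g$ be stationary, have $C^2$ paths and satisfy (A1) with $\varphi(t)=t$; this includes Matérn fields with $\kappa>2$. For all large $d$ and all $R$,*
$$\big(\mathbb E\|\mu^d-\hat\mu\|^2\big)^{1/2}\le C\big(\sqrt{d^n/R}+e^{-cd}\big)\|\mu^d\|.$$

*Proof.* The law of $g_1$ has density $1/\alpha_1$ with respect to that of $g$. Hence $\mathbb E\hat\mu=M$, and $W=\alpha_1\|u_1\|^d$ satisfies
$$\mathbb EW=Z,\qquad\mathbb E\|\hat\mu-M\|^2\le\mathbb EW^2/R.$$
Condition (A2) holds by differentiability, and $\delta=d^{-1/2}$. By (13), it suffices to prove $\mathbb EW^2\le CZ^2$.

The variable $T=1+\|\tilde g_1\|_{C^2(\overline{D^*})}$ has Gaussian tails. Since $g_1$ has Lipschitz constant at most $C(d+T)$ on $D^*$,
$$W\le C^de^{d^2\sigma^2/2}\big(d(d+T)\big)^n\exp\Big(d\max_{\overline D}g_1-d\max_{\overline{D^*}}g_1\Big).$$
The event $T>d^{3/4}$ thus contributes at most $e^{d^2\sigma^2-cd^{3/2}}=o(Z^2)$ to $\mathbb EW^2$. If $T\le d^{3/4}$ and $\operatorname{dist}(x_1,D)\ge1/2$, the last exponential is at most $e^{-cd^2}$, and the contribution is again $o(Z^2)$.

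In the remaining case, take as base point $x_0$ a maximizer of $g_1$ on $\overline{D^*}$. From $g_1(x_0)\ge g_1(x_1)$ we get $|x_0-x_1|\le CT/d$. Thus $x_0$ is interior, and the field $\xi$ associated with $g_1$ satisfies $\xi(0)=0$ and $\nabla\xi(0)=0$.

The covariance is of class $C^4$, so $|\nabla^2\xi|\le CT/d+C|x_0-x_1|\le CT/d$. It follows that $|\xi(y)|\le CT|y|^2/d$ on the rescaled ball $(D^*-x_0)/\delta$. On this ball $V-\xi\asymp|y|^2$, which gives
$$\int_{D^*}e^{dg_1}\asymp d^{-n}e^{dg_1(x_0)},\qquad W\asymp d^n\Lambda^d\|F(\xi)\|^d.$$
Since $|y|\le C\sqrt d$, we also have $\|\xi\|_X\le CTd^{-3/4}\le C$. Lemma 4.3(i) therefore yields $\|F(\xi)-F(0)\|\le CT/d$.

Let $\beta$ be the value of $\|F(0)\|$ when the base point is the center of $B$. The proof of Lemma 4.3(iii) gives $\beta\ge c$. By stationarity, $V$ does not depend on the base point, so the functions $F(0)$ solve the same equation on translated domains. Their decay and the comparison argument of Lemma 4.6 show that $\|F(0)\|\le\beta+O(d^{-\infty})$ for every $x_0$, and that $\|F(0)\|=\beta+O(d^{-\infty})$ for $x_0\in2B$.

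Consequently, $W\le Cd^n(\beta\Lambda)^de^{CT}$ in the present case. Moreover, $W\ge cd^n(\beta\Lambda)^d$ when $x_1\in B$ and $T\le2\mathbb ET$, an event whose probability is bounded below. Hence $\mathbb EW^2\le C(\mathbb EW)^2=CZ^2$. □

For fixed $\epsilon$ and large $d$, Algorithm 1 thus reaches relative root mean square error $\epsilon$ with $O(d^n\epsilon^{-2})$ calls to a deterministic solver. By Theorem 4.8, no TT or CP approximation of this accuracy has ranks of smaller order in $d$.

## 6 Conclusions

For Matérn covariances of any variance and bounded sources, the even-order correlations of the lognormal Darcy problem have approximate tensor ranks polynomial in $d$. For a constant source and $\kappa\ge1$, we have determined their exact order. Theorem 2.3 shows that such behavior depends on the tails of the randomness, since bounded KL coefficients can destroy it even for linear problems.

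Two questions remain open. For $\kappa<1$, our exponent $K$ is not explicit, and we do not know whether the lower bound of Theorem 4.8 is attained. We have also not tried to improve the factor $\epsilon^{-2}$, for which additional spatial smoothness may help.

## References

[1] R. J. Adler, J. H. Blanchet, and J. Liu. Efficient Monte Carlo for high excursions of Gaussian random fields. *Ann. Appl. Probab.*, 22(3):1167–1214, 2012.

[2] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, Providence, 1998.

[3] E. Bolthausen. Laplace approximations for sums of independent random vectors. II. Degenerate maxima and manifolds of maxima. *Probab. Theory Related Fields*, 76:167–206, 1987.

[4] F. Bonizzoni and F. Nobile. Regularity and sparse approximation of the recursive first moment equations for the lognormal Darcy problem. arXiv:2005.06863, 2020.

[5] F. Bonizzoni, F. Nobile, and D. Kressner. Tensor train approximation of moment equations for elliptic equations with lognormal coefficient. *Comput. Methods Appl. Mech. Engrg.*, 308:349–376, 2016.

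[6] J. Charrier. Strong and weak error estimates for elliptic partial differential equations with random coefficients. *SIAM J. Numer. Anal.*, 50(1):216–246, 2012.

[7] G. De las Cuevas, A. Klingler, and T. Netzer. Approximate tensor decompositions: disappearance of many separations. *J. Math. Phys.*, 62, 2021.

[8] R. S. Ellis and J. S. Rosen. Laplace's method for Gaussian integrals with an application to statistical mechanics. *Ann. Probab.*, 10(1):47–66, 1982.

[9] A. A. Ergür, J. Rebollo Bueno, and P. Valettas. Approximate real symmetric tensor rank. arXiv:2207.12529, 2022.

[10] J. Gärtner and W. König. Moment asymptotics for the continuous parabolic Anderson model. *Ann. Appl. Probab.*, 10(1):192–217, 2000.

[11] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, Berlin, 2nd edition, 1983.

[12] D. Kressner, R. Kumar, F. Nobile, and C. Tobler. Low-rank tensor approximation for high-order correlation functions of Gaussian random fields. MATHICSE Technical Report 24.2014, EPFL, 2014.

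[13] J. Liu. Tail approximations of integrals of Gaussian random fields. *Ann. Probab.*, 40(3):1069–1104, 2012.

[14] J. Liu, J. Lu, and X. Zhou. Efficient rare event simulation for failure problems in random media. *SIAM J. Sci. Comput.*, 37(2):A609–A624, 2015.

[15] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 33(5):2295–2317, 2011.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. V. École Polytechnique, 1981.

[17] R. Schneider and A. Uschmajew. Approximation rates for the hierarchical tensor format in periodic Sobolev spaces. *J. Complexity*, 30(2):56–71, 2014.

[18] C. Schwab and R. A. Todor. Sparse finite elements for stochastic elliptic problems – higher order moments. *Computing*, 71(1):43–63, 2003.
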